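# On the price of nonconvex affordable constraints in feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the feasibility problems of Bueno and Martínez, a sum of squares $\Phi$ of hard constraints is minimized over a possibly nonconvex set $C$ of affordable constraints. We ask how many evaluations of $\Phi$ and $\nabla\Phi$ this nonconvexity costs when $C$ is known and all computations with it are free. Suppose that $\Phi$ is convex with 1-Lipschitz gradient and satisfies a gradient-domination condition on $C$ with a small constant $\kappa$. Define the index of $C$ as $\log_2(1+\sqrt{\Delta/\tau})$, where $\tau$ is its reach and $\Delta$ is its Hausdorff distance to its convex hull. Over all dimensions and all sets of index at most $\chi$, the worst-case number of evaluations needed to reduce $\Phi$ by a small factor $\varepsilon$ is
$$\Theta\big(\kappa^{-1}|\log\varepsilon|+\kappa^{-2}\min\{\chi,|\log\varepsilon|\}\big).$$
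The lower bound covers randomized methods. It holds for linear hard constraints, with affordable constraints made of bounds, balls, and at most one sphere.

**Key words:** Feasibility problem, Evaluation complexity, Lower bounds, Acceleration, Reach.

## 1 Introduction

The constraints of a feasibility problem seldom have equal status. Some come from a simulation or a large linear operator and are expensive to evaluate. Others, such as bounds, normalizations, or idempotency of a matrix, are explicit and can be enforced directly. Bueno and Martínez [4] call them *hard* and *affordable*, respectively, and minimize the sum of squares $\Phi$ of the former over the set $C$ defined by the latter. If $\nabla\Phi$ is Lipschitz and gradient domination holds with constant $\kappa$, their evaluation bound depends on $\kappa$ and $\varepsilon$ as $O(\kappa^{-2}|\log\varepsilon|)$. This bound is the same for convex and nonconvex $C$.

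However, when both $\Phi$ and $C$ are convex, restarted accelerated methods need only $O(\kappa^{-1}|\log\varepsilon|)$ evaluations [11]. This raises a question. *If the hard constraints are convex, or even linear, and $C$ is known and free to use, how many evaluations does the nonconvexity of $C$ cost?*

Existing results do not settle this. Unaccelerated linear rates over nonconvex sets appear in [2, 8]. Yue, Fang, and Lin [15] exclude deterministic acceleration under gradient domination, but their unknown function is nonconvex. For linear systems without affordable constraints, the accelerated rate is optimal even for randomized methods [7]. Optimal bounds for Gauss–Newton-type methods, which receive whole Jacobians, are given in [14], again without affordable constraints. The closest lower bound with a known feasible set seems to be that of Hamaguchi, Marumo, and Takeda [10]. They show that deterministic methods need $\Omega(\varepsilon^{-2})$ gradients to find an $\varepsilon$-stationary point of a nonconvex quadratic on a known polytope. In our question the unknown function is convex, and all the nonconvexity is visible to the method.

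We answer the question up to absolute constants. The worst-case price is an additive term $\kappa^{-2}\min\{\chi,|\log\varepsilon|\}$, where $\chi$ is a scale-invariant index of $C$. Thus, on every fixed compact set of positive reach, the product $\kappa^{-2}|\log\varepsilon|$ can be replaced by the sum $\kappa^{-1}|\log\varepsilon|+\kappa^{-2}\chi$. On the other hand, one sphere together with convex constraints can make the full product necessary for linear equations.

The upper bound comes from accelerating over local convex hulls of $C$. It combines the convexity defect studied in [1] with a trade-off familiar from almost convex minimization [5]. The lower bound uses a chain with geometric weights, in the tradition of [6, 15], whose nonconvexity comes only from the multiplier of the sphere. Since $C$ is known, the chain cannot be hidden by rotating the problem. We hide it among decoy coordinates, adapting the resisting oracles of [12] and the Gaussian masking of [13].

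**Notation**

$\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B(x,D)$ is the closed ball with center $x$ and radius $D$.

$P_C(u)$ is the set of points of $C$ nearest to $u$.

$N_C(x)$ is the polar of the tangent cone to $C$ at $x$.

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute from here on.

## 2 Main results

Let $C\subset\mathbb R^n$ be nonempty and closed. With the problem $h(x)=0$, $g(x)\le0$, $x\in C$ we associate
$$\Phi(x)=\tfrac12\big(\|h(x)\|^2+\|g(x)_+\|^2\big),\qquad \varphi=\sqrt\Phi,\qquad \sigma(x)=\operatorname{dist}(-\nabla\Phi(x),N_C(x)).$$
Given $x^0\in C$ and $\varepsilon\in(0,1/2]$, we seek
$$x\in C\quad\text{with}\quad\Phi(x)\le\varepsilon\,\Phi(x^0).\tag{1}$$
We write $\Lambda=|\log_2\varepsilon|$. An *evaluation* returns $\Phi$ and $\nabla\Phi$ at any point of $\mathbb R^n$. Nothing else is counted.

**Assumption A1** *$\Phi$ is convex and $\nabla\Phi$ is 1-Lipschitz on $\mathbb R^n$.*

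After scaling, A1 holds for all linear equations and inequalities. It gives $0\le\Phi(x-\nabla\Phi(x))\le\Phi(x)-\|\nabla\Phi(x)\|^2/2$, so $\varphi$ is 1-Lipschitz.

**Assumption A2** *There is $\kappa\in(0,1]$ such that $\sigma(x)\ge\kappa\varphi(x)$ for all $x\in C$.*

Under a constraint qualification this is Assumption A3 of [4].

The *reach* $\tau=\tau(C)\in[0,\infty]$, in one of its equivalent forms [9], is the supremum of the numbers $t>0$ such that
$$(u-p)^\top(x-p)\le\frac{\|u-p\|\,\|x-p\|^2}{2t}\quad\text{for all }u\in\mathbb R^n,\ p\in P_C(u),\ x\in C.\tag{2}$$
It is zero if there is no such $t$. We define
$$\Delta=\sup_{u\in\operatorname{conv}C}\operatorname{dist}(u,C),\qquad \chi(C)=\log_2\big(1+\sqrt{\Delta/\tau}\big).$$
Convex sets have index $\chi=0$. In a Cartesian product, the reach is the smallest reach of the factors and the values of $\Delta^2$ add. Hence convex factors do not change the index.

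**Lemma 2.1** *If $\tau>0$ and $u\in\operatorname{conv}(C\cap\mathbb B(x,D))$, then $\operatorname{dist}(u,C)\le D^2/\tau$.*

*Proof* Write $u=\sum\lambda_ix_i$ as a convex combination of points of $C\cap\mathbb B(x,D)$. Let $p\in P_C(u)$ and $\delta=\|u-p\|$. Then $\delta^2\le v:=\sum\lambda_i\|x_i-u\|^2\le D^2$. Averaging (2) over the $x_i$ gives $\delta^2\le\delta(v+\delta^2)/(2\tau)\le\delta D^2/\tau$. □

The next two lemmas are standard.

**Lemma 2.2** *Assume A1 and A2. If $x\in C$ and $0<D\le\varphi(x)/\kappa$, some $z\in C\cap\mathbb B(x,D)$ satisfies $\varphi(z)\le\varphi(x)-\kappa D/4$.*

*Proof* Let $z$ minimize $\varphi(z)+\kappa\|z-x\|^2/(4D)$ on $C\cap\mathbb B(x,D)$. The claim is clear if $\varphi(z)=0$ or $\|z-x\|=D$. Otherwise, optimality gives $\sigma(z)\le\kappa\varphi(z)\|z-x\|/D<\kappa\varphi(z)$, contradicting A2. □

**Lemma 2.3** *Assume A1. If $x\in C$, $x^+\in P_C(x-\nabla\Phi(x)/2)$, and $s=\|x^+-x\|$, then $\Phi(x^+)\le\Phi(x)-s^2/2$ and $\sigma(x^+)\le3s$.*

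*Proof* We have $\nabla\Phi(x)^\top(x^+-x)+s^2\le0$ and $-\nabla\Phi(x)-2(x^+-x)\in N_C(x^+)$. Both claims follow because $\nabla\Phi$ is 1-Lipschitz. □

We use the following result [3, Theorem 4.4]. Under A1, let $K\subset\mathbb B(x,D)$ be a compact convex set containing $x$. Then $t$ iterations of FISTA from $x$, each with one evaluation and one projection onto $K$, produce $u\in K$ with $\Phi(u)-\min_K\Phi\le2D^2/(t+1)^2$.

**Algorithm 2.1**

The data are $x^0$, $\varepsilon$, $\kappa$, $\tau$, and $\Delta$. Set $k\leftarrow0$.

**Step 1.** Stop if $x^k$ satisfies (1). Otherwise, let $\varphi_k=\varphi(x^k)$.

**Step 2.** If $\tau/80<\varphi_k<16\Delta$, take $x^{k+1}\in P_C(x^k-\nabla\Phi(x^k)/2)$ and go to Step 4.

**Step 3.** Set $D=\varphi_k/\kappa$ if $\varphi_k\ge16\Delta$, and $D=\min\{\varphi_k/\kappa,\ \kappa\tau/16\}$ otherwise. Starting from $x^k$, perform $\lceil5\sqrt{D/(\kappa\varphi_k)}\,\rceil$ iterations of FISTA on $K=\operatorname{conv}(C\cap\mathbb B(x^k,D))$, obtaining $u$. Take $x^{k+1}\in P_C(u)$.

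**Step 4.** Set $k\leftarrow k+1$ and go to Step 1.

**Remarks**

- A lower bound on $\tau$ and an upper bound on $\Delta$ may be used instead of the exact values. The index in the next theorem is then computed from those bounds.
- The projections involve only affordable constraints, but they may require more arithmetic than the subproblems of [4]. Our results concern evaluations only.

**Theorem 2.1** *Under A1 and A2, Algorithm 2.1 achieves (1) with*
$$O\big(\kappa^{-1}\Lambda+\kappa^{-2}\min\{\chi(C),\Lambda\}\big)$$
*evaluations.*

*Proof* At Step 2, Lemma 2.3 and A2 give
$$(1+\kappa^2/18)\,\Phi(x^{k+1})\le\Phi(x^k).\tag{3}$$
At Step 3, Lemma 2.2 and $\kappa D\le\varphi_k$ give
$$\Phi(u)\le(\varphi_k-\kappa D/4)^2+\tfrac2{25}\kappa D\varphi_k\le(\varphi_k-3\kappa D/16)^2.$$
Moreover, $\operatorname{dist}(u,C)\le\kappa D/16$. This follows from the definition of $\Delta$ if $\varphi_k\ge16\Delta$, and from Lemma 2.1 otherwise. Since $\varphi$ is 1-Lipschitz,
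$$\varphi_{k+1}\le\varphi_k-\kappa D/8.\tag{4}$$

Fix $\lambda=2^{-j}\varphi_0$ with $0\le j<\Lambda/2$. The iterations with $\lambda/2<\varphi_k\le\lambda$ are of three kinds.

- Those with $D=\varphi_k/\kappa$ number $O(1)$ by (4), and each costs $O(1/\kappa)$.
- Those with $D=\kappa\tau/16<\varphi_k/\kappa$ occur only if $\lambda<\min\{32\Delta,\tau/40\}$. By (4) there are at most $128\lambda/(\kappa^2\tau)$ of them, and each costs $O(\sqrt{\tau/\lambda})$.
- Those using Step 2 occur only if $\tau/80<\lambda<32\Delta$. By (3) their total cost is $O(\kappa^{-2})$.

The number of evaluations is therefore
$$O\Big(\kappa^{-1}\Lambda+\kappa^{-2}\sum_{\lambda<32\Delta}\min\{1,\sqrt{\lambda/\tau}\}\Big).$$
The sum has $O(\Lambda)$ terms. It is also $O(\sqrt{\Delta/\tau})$ if $\Delta\le\tau$, and $O(1+\log(\Delta/\tau))$ otherwise. In both cases it is $O(\chi(C))$. □

Without A2 we obtain the alternative stopping criterion of [4].

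**Corollary 2.1** *Assume only A1 and let $\gamma\in(0,1]$. A point $x\in C$ satisfying either (1) or $\sigma(x)\le\gamma\varphi(x)$ can be found with $O\big(\gamma^{-1}\Lambda+\gamma^{-2}(1+\min\{\chi(C),\Lambda\})\big)$ evaluations.*

*Proof* Run Algorithm 2.1 with $\kappa=\gamma/7$, and interrupt it when (3) or (4) first fails. The preceding count applies to the earlier iterations, and the last one costs $O(1/\kappa)$. If (3) fails, Lemma 2.3 shows that $\sigma(x^{k+1})\le\kappa\varphi_{k+1}$.

If (4) fails, the conclusion of Lemma 2.2 must be false. Thus $\varphi>\varphi_k-\kappa D/4\ge3\varphi_k/4$ on $C'=C\cap\mathbb B(x^k,D)$. Starting from $x^k$, take the steps of Lemma 2.3 on $C'$ until one has length $s<\gamma\varphi(x^+)/3$. Each earlier step divides $\Phi$ by at least $1+\gamma^2/18$, so there are $O(\gamma^{-2})$ of them. Each also decreases $\varphi$ by at least
$$\frac{s^2/2}{2\varphi(x^+)+s}\ge\frac{\gamma s}{14}=\frac{\kappa s}2,$$
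so their total length is less than $D/2$. The last step is shorter than $7\kappa\varphi_k/3$, which is less than $D/2$ because $D\ge5\kappa\varphi_k$. The final point $x^+$ is thus interior to the ball, where $N_{C'}=N_C$. Hence $\sigma(x^+)\le3s<\gamma\varphi(x^+)$. □

### 2.1 Sharpness of the bound

We now consider hard constraints $Ax-b=0$. A method knows $C$, $b$, $x^0$, and all parameters, and must return a point of $C$. It learns about $A$ through adaptively chosen *products* $Av$ or $A^\top v$. Two products simulate an evaluation.

**Theorem 2.2** *There is an absolute constant $c>0$ with the following property. Let $0<\kappa\le1/2400$, $\Lambda\ge18$, and $\bar\chi\in[0,\infty]$. Consider methods that use at most*
$$c\,\big(\kappa^{-1}\Lambda+\kappa^{-2}\min\{\bar\chi,\Lambda\}\big)$$
*products. For each statement below, there are $b$, $x^0$, and a compact set $C$ with $\chi(C)\le\bar\chi$, defined by bounds, balls, and at most one sphere, for which it holds.*

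*(a) Every deterministic method fails to achieve (1) for some $A$ satisfying A1 and A2. The dimension is polynomial in $1/\kappa$ and $1/\varepsilon$.*

*(b) For some distribution of matrices $A$ satisfying A1 and A2, every randomized method achieves (1) with probability at most $1/10$.*

We define two model problems, prove that they satisfy A2, make this property stable under perturbations, and then use a perturbation to hide the solution.

Let $T,\ell,d$ be positive integers. Put $N=(\ell+2)T$, $q=2^{-1/T}$, and $\rho_i=q^{i-N}$, so that $\rho_i\ge1$ for $i\le N$. By concavity, $1-q\ge1/(2T)$ and $1-q^2\ge3/(4T)$. Hence
$$\sum_{i=j}^N\rho_i^2\le\tfrac43T\rho_j^2,\qquad R^2:=\sum_{i=1}^N\rho_i^2\le25\cdot4^\ell\,T.\tag{5}$$
Split the coordinates of $\mathbb R^{Nd}$ into $N$ blocks of size $d$, and let $e_i$ be a coordinate vector of block $i$. The vectors $e_1,\dots,e_T$ are fixed, and the others will be hidden. Define
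$$M=I-\frac12\sum_{i=1}^Ne_ie_i^\top-\frac q2\sum_{i=2}^Ne_ie_{i-1}^\top,\tag{6}$$
$$x^*=\sum_{i=1}^N\rho_ie_i,\qquad x^0=\sum_{i=1}^T\rho_i(1-i/T)e_i.$$
Then $Mx^*=\rho_1e_1/2$, and the singular values of $M$ lie in $[1/(4T),1]$.

**Problem P0.** The variable is $z=x$, with $h(z)=Mx-\rho_1e_1/2$ and $C=\mathbb B(0,R)$.

**Problem P1.** Take $W\in[1,T]$, and suppose that $W=1$ or $\ell=1$. Put $\theta=W\sqrt T$ and $H=WT$. The variable is $z=(x,y)\in\mathbb R^{Nd}\times\mathbb R$, with $h(z)=(Mx-\rho_1e_1/2,\ y-\theta)$ and
$$C=\{z\in\mathcal P:\ \|z\|^2=R^2+\theta^2\}.$$
Here the polyhedron $\mathcal P$ requires $y\ge\theta$ and every coordinate of block $i$ to lie in $[0,\rho_i]$.

In both problems, $z^0$ and $z^*$ are the points of $C$ with $x=x^0$ and $x=x^*$, and $h(z^*)=0$. The set $C$, the point $z^0$, and the right-hand side do not depend on the hidden vectors.

In P1, $C$ is the graph of $y=\sqrt{R^2+\theta^2-\|x\|^2}$ over the convex set $X$ obtained by intersecting the box with $\mathbb B(0,R)$. For $z,z'\in C$, the vector $v=(x'-x,\ -x^\top(x'-x)/y)$ is therefore tangent to $C$ at $z$, and
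$$z'-z-v=\big(0,\ -\|z'-z\|^2/(2y)\big).$$
This gives $\tau\ge\theta$. Changing only $y$ shows that $\Delta\le\sqrt{R^2+\theta^2}-\theta\le R^2/(2\theta)$. By (5),
$$\chi(C)\le\log_2(1+2^{\ell+2}/W).\tag{7}$$
If $x'$ is interior to $X$, then $v$ points strictly inside every active bound. Thus the Mangasarian–Fromovitz qualification holds, and $N_C(z)=N_{\mathcal P}(z)+\mathbb Rz$.

The next lemma says that a positive multiplier $m$ of the sphere keeps an incomplete chain away from equilibrium.

**Lemma 2.4** *Let $a_0=1$ and $a_1,\dots,a_N\in[0,1]$, with some $a_i<1/2$. Put $p_i=a_{i-1}-a_i$ and $p_{N+1}=0$. Suppose that $0<m\le1/2$ and that $f\in\mathbb R^N$ satisfies*
$$p_i-q^2p_{i+1}+4ma_i\le f_i\quad\text{whenever }a_i<1.\tag{8}$$
*Then $m\le10\|f\|^{4/3}$.*

*Proof* We first show that $p_i\le2\|f\|^{2/3}$ for every $i$. Suppose that $p_i>0$, and let $\nu\ge1$ be the least integer with $p_{i+\nu}<p_i/2$. The drops $p_i,\dots,p_{i+\nu-1}$ are at least $p_i/2$ and sum to at most 1. Hence $\nu\le2/p_i$, and (8) applies at these indices. Summing it gives
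$$p_i/2\le p_i-q^2p_{i+\nu}\le\|f\|\sqrt\nu\le\|f\|\sqrt{2/p_i},$$
which proves the claim.

Let $j$ be the first index with $a_j<1/2$, let $i<j$ be the last earlier index with $a_i=1$, and now put $\nu=j-i-1$. Then $1/2<2(\nu+1)\|f\|^{2/3}$. If $\nu=0$, this gives $m\le1/2<8\|f\|^{4/3}$. Otherwise $\nu\ge\|f\|^{-2/3}/8$. Since
$$\sum_{i<l<j}(p_l-q^2p_{l+1})=(1-a_{j-1})-q^2(a_{i+1}-a_j)\ge-p_j,$$
summing (8) over $i<l<j$ yields $2m\nu\le\|f\|\sqrt\nu+2\|f\|^{2/3}$. Therefore $2m\le(\sqrt8+16)\|f\|^{4/3}$. □

**Proposition 2.1** *We have $\sigma(z)\ge\mu\|h(z)\|$ for all $z\in C$, where $\mu=1/(4T)$ in P0 and $\mu=1/(200\sqrt H)$ in P1.*

*Proof* Write $\sigma=\sigma(z)$ and $\varrho=\|h(z)\|$, and assume $\varrho>0$. In P0,
$$\varrho^2=\nabla\Phi(z)^\top(z-z^*)\le\sigma\|z-z^*\|\le4T\sigma\varrho.$$

In P1, write $x=\sum\rho_ia_ie_i+w$, with $w$ orthogonal to all the $e_i$. Let $r=y-\theta$ and $\delta_i=1-a_i$, and define $a_0$ and $p_i$ as in Lemma 2.4. Put
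$$E=\tfrac14\sum\rho_i^2p_i^2,\qquad S=\sum\rho_i^2(1-a_i^2),\qquad V^2=\sum\rho_i^2\delta_i^2.$$
The definition of $h$ and the equation of the sphere give
$$\varrho^2=E+\|w\|^2+r^2,\qquad S=\|w\|^2+r^2+2r\theta.\tag{9}$$
We claim that
$$V\le4\sqrt H\varrho,\qquad\text{and hence}\qquad\|z-z^*\|\le5\sqrt H\varrho.\tag{10}$$
If $2r\theta\le\varrho^2$, then $V^2\le S\le2\varrho^2$. Otherwise $S\le4\varrho\theta$. Moreover, $V^2\le S\max_i\delta_i$ and
$$\max_i\delta_i^2\le\sum|p_i|(\delta_i+\delta_{i-1})\le4\varrho V.$$
Thus $V^4\le64\theta^2\varrho^3V$, that is, $V\le4\theta^{2/3}\varrho$. Since $W\le T$, we have $\theta^{2/3}\le\sqrt H$, which proves (10).

Choose $m\in\mathbb R$ so that $F=mz-\nabla\Phi(z)$ is at distance $\sigma$ from $N_{\mathcal P}(z)$. Then
$$F^\top v\le\sigma\|v\|\quad\text{for every feasible direction $v$ of $\mathcal P$ at $z$.}\tag{11}$$
The $w$-component of $F$ is $(m-1)w$, its $y$-component is $my-r$, and its component along $e_i$ is
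$$F_i=\tfrac14\rho_i\,(p_i-q^2p_{i+1}+4ma_i).$$

*Case $m\le0$.* Take $v=z^*-z$. Since $\|z\|=\|z^*\|$, we get $F^\top v=\varrho^2-m\|v\|^2/2\ge\varrho^2$. By (10) and (11), $\varrho\le5\sqrt H\sigma$.

*Case $m\ge1/2$.* By (9), some $a_j$ is less than 1. Take the first such $j$. Then $p_j=1-a_j$ and $q^2p_{j+1}\le a_j$, so $\sigma\ge F_j\ge\rho_j/4$. By (5) and (9),
$$\varrho^2\le E+S\le\tfrac54\sum_{i\ge j}\rho_i^2\le\tfrac53T\rho_j^2.$$
Hence $\varrho\le6\sqrt H\sigma$.

*Case $0<m<1/2$.* The direction $-w$ gives $\|w\|\le2\sigma$. If $r>0$, decreasing $y$ is feasible and gives $r-my\le\sigma$. So $r\le2\sigma+2m\theta$ in any event. The direction $\sum\rho_i\delta_ie_i$, with summation by parts and (10), gives
$$E+m\sum\rho_i^2a_i\delta_i\le\sigma V\le4\sqrt H\sigma\varrho.\tag{12}$$
By (9), it suffices to prove $r^2\le170\sqrt H\sigma\varrho$, for then $\varrho\le176\sqrt H\sigma$. This is clear if $r\le4\sigma$. Otherwise $r\le4m\theta$, and there are two possibilities.

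If all $a_i\ge1/2$, then $m\sum\rho_i^2a_i\delta_i\ge mS/3\ge2mr\theta/3\ge r^2/6$, and (12) suffices.

If some $a_i<1/2$, put $f_i=4(F_i)_+/\rho_i$ when $a_i<1$ and $f_i=0$ otherwise. The direction $\sum\rho_if_ie_i$ in (11) shows that $\|f\|\le4\sigma$. Lemma 2.4 gives $m^3\le256000\,\sigma^4$. We also have $r\theta^3\le50H^2$. Indeed, for $W=1$ this follows from $r\le2\theta$, and for $\ell=1$ from $r\le R^2/(2\theta)\le50T/\theta$. Consequently
$$r^4\le64m^3\,r\theta^3\le170^4H^2\sigma^4.$$
Since $r\le\varrho$, the proof is complete. □

Call $z\in C$ *unfinished* if $e_i^\top x\le1/2$ for all $i>N-T$. Let $\varrho_*=1/(8\sqrt T)$ in P0 and $\varrho_*=T/(4\theta)$ in P1.

**Lemma 2.5** *Unfinished points satisfy $\|h(z)\|\ge\varrho_*$, while $\|h(z^0)\|\le55\cdot4^\ell\varrho_*$.*

*Proof* In P0, an unfinished point has $\|x-x^*\|\ge\sqrt T/2$, and the bound on the singular values of $M$ applies. In P1 it has $3T/4\le S\le\varrho^2+2\varrho\theta$. Since $\theta^2\ge T$, this excludes $\varrho<T/(4\theta)$.

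Next, $\|Mx^0-\rho_1e_1/2\|\le R/(2T)$, and in P1 also $y^0-\theta\le R^2/(2\theta)$. So $\|h(z^0)\|/\varrho_*$ is at most $4R/\sqrt T$ in P0. In P1 it is at most $2R^2/T+2R/\sqrt T$, because $\theta\le T^{3/2}$. Now use (5). □

Perturbing $M$ may destroy the solution, so we add a small affordable slack. Write $h(z)=Jz-\bar b$, where $\|J\|\le1$, and put
$$\eta=\varrho_*/8,\qquad\zeta=\tfrac\mu8\min\{1,\eta/R\}.$$
Given $\tilde M$, let $\tilde J$ be $J$ with $M$ replaced by $\tilde M$. The final problem, with initial point $(z^0,0)$, is
$$\tfrac12(\tilde Jz-\bar b-s)=0,\qquad(z,s)\in C\times\mathbb B(0,\eta).\tag{13}$$
Its affordable set has index $\chi(C)$. A product with its matrix or the transpose can be simulated by one product with $\tilde M$ or $\tilde M^\top$.

**Lemma 2.6** *If $\|\tilde M-M\|\le\zeta$, then (13) satisfies A1, and it satisfies A2 with constant $\mu/12$. If also $\Lambda\ge4\ell+14$, no point $(z,s)$ with $z$ unfinished achieves (1).*

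*Proof* The matrix $\frac12[\tilde J,\,-I]$ has norm at most 1, so A1 holds. Let $\tilde h=\tilde Jz-\bar b-s\ne0$ and $u=\tilde h/\|\tilde h\|$. The sum of squares is $\tilde\Phi=\|\tilde h\|^2/8$, with gradient $(\tilde\Phi/2)^{1/2}(\tilde J^\top u,-u)$. For A2 it suffices that one of
$$\operatorname{dist}(u,N_{\mathbb B(0,\eta)}(s)),\qquad\operatorname{dist}(-\tilde J^\top u,N_C(z))$$
be at least $\mu/8$.

Suppose that the first is not. Then $\|s\|=\eta$, $u^\top s\ge0.99\eta$, and the component of $s$ orthogonal to $u$ has norm at most $\mu\eta/8$. Hence
$$h(z)=\tilde h+s-(\tilde J-J)z=\beta u+\xi,\qquad\beta\ge0.99\eta,\quad\|\xi\|\le\mu\eta/4.$$
By Proposition 2.1,
$$\beta\operatorname{dist}(-J^\top u,N_C(z))\ge\mu\|h(z)\|-\|\xi\|\ge\mu\beta-2\|\xi\|\ge\mu\beta/4.$$
Replacing $J$ by $\tilde J$ changes the distance by at most $\mu/8$. This proves A2.

Finally, $\|\tilde h-h(z)\|\le2\eta=\varrho_*/4$ on the affordable set. By Lemma 2.5, $\|\tilde h\|\ge3\varrho_*/4$ if $z$ is unfinished, while $\|\tilde h\|\le56\cdot4^\ell\varrho_*$ initially. The ratio of the corresponding values of $\tilde\Phi$ exceeds $2^{-4\ell-14}$. □

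**Lemma 2.7** *Consider methods that use $\ell T$ products with $\tilde M$ or $\tilde M^\top$ and return $z\in C$.*

*(a) Let $d\ge\max\{9N^2/\zeta^2,\,4NR^2\}$. For every deterministic method, there are hidden vectors and a matrix with $\|\tilde M-M\|\le\zeta$ for which $z$ is unfinished.*

*(b) Let the hidden vectors be independent and uniform in their blocks. Let $\tilde M=M+\alpha G$, where $\alpha=\zeta/(3\sqrt{Nd})$ and $G$ is an independent matrix of independent standard normal entries. As $d\to\infty$, with probability tending to 1 uniformly over randomized methods, $\|\tilde M-M\|\le\zeta$ and $z$ is unfinished.*

*Proof* Let $M[u_1,\dots,u_j]$ be the matrix (6) with $u_i$ in place of $e_i$ and both sums stopped at $j$. Let $v_t$ be the vector in the $t$-th product.

(a) Put $u_i=e_i$ for $i\le T$. For any subspace of dimension at most $N$, each block contains a coordinate vector whose projection onto it has squared norm at most $N/d$. After receiving $v_t$, choose $e_{T+t}$ in this way for $\operatorname{span}\{v_1,\dots,v_t\}$, and let $u_{T+t}$ be $e_{T+t}$ minus that projection. Answer with the matrix $M[u_1,\dots,u_{T+t}]$. Choose the last $T$ pairs $e_i,u_i$ in the same way, using the span of all the $v_t$ and the returned $x$.

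Set $\tilde M=M[u_1,\dots,u_N]$. The terms omitted in the $t$-th answer contain only vectors $u_i$ with $i\ge T+t$, which are orthogonal to $v_t$. So all answers agree with $\tilde M$.

The matrices $U=[u_1\cdots u_N]$ and $U_0=[e_1\cdots e_N]$ satisfy $\|U-U_0\|\le N/\sqrt d\le1$. Also $\tilde M-M=U\Gamma U^\top-U_0\Gamma U_0^\top$ for a bidiagonal $\Gamma$ with $\|\Gamma\|\le1$. Thus $\|\tilde M-M\|\le3N/\sqrt d\le\zeta$. Finally, $e_i^\top x\le R\sqrt{N/d}\le1/2$ for $i>N-T$.

(b) The standard bound $\|G\|\le3\sqrt{Nd}$ holds with probability tending to 1. To obtain uniformity, fix an arbitrary sequence of methods, one for each $d$. By Gram–Schmidt, we may assume that the vectors multiplied by $\tilde M$ are orthonormal, and likewise those multiplied by $\tilde M^\top$. We describe a product with $\tilde M$, the other case being symmetric.

Let $\Pi_t$ project onto the orthogonal complement of the vectors previously multiplied by $\tilde M^\top$. The only new information is $Y_t=\Pi_t\tilde Mv_t$. By orthogonal invariance, $\Pi_tGv_t$ has law $\mathcal N(0,\Pi_t)$ given the hidden vectors, the random seed, and the earlier answers. So, under the true law $\mathbb P$, the conditional law of $Y_t$ is $\mathcal N(\Pi_tMv_t,\alpha^2\Pi_t)$.

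Define a second law $\mathbb Q$ by replacing $M$ with $M_t=M[e_1,\dots,e_{T+t}]$ in these conditional laws. Under $\mathbb Q$, the vector $v_t$ is independent of the $e_i$ with $i\ge T+t$. The matrix $M-M_t$ has norm at most 1 and involves only those vectors. Hence $X_t=\|\Pi_t(M-M_t)v_t\|^2/\alpha^2$ satisfies
$$\mathbb E_{\mathbb Q}X_t\le\alpha^{-2}\,\mathbb E_{\mathbb Q}\sum_{i\ge T+t}(e_i^\top v_t)^2\le\frac1{\alpha^2d}=\frac{9N}{\zeta^2}.\tag{14}$$
This bound does not depend on $d$.

Let $\mathbb P_t$ and $\mathbb Q_t$ be the joint laws of the hidden vectors, the seed, and $Y_1,\dots,Y_t$. We show by induction that $\mathbb Q_t(\mathcal E_d)\to0$ implies $\mathbb P_t(\mathcal E_d)\to0$ for any events $\mathcal E_d$. For $t=0$ the laws coincide. Assume the claim for $t-1$. The variables $X_1,\dots,X_t$ do not depend on $Y_t$, so by (14) they are bounded in $\mathbb P$-probability. The same is then true of
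$$L_t=\log\frac{d\mathbb P_t}{d\mathbb Q_t}=\sum_{l\le t}\big(X_l/2+\sqrt{X_l}\,\xi_l\big),$$
where each $\xi_l$ is standard normal under $\mathbb P$. For every $K$,
$$\mathbb P_t(\mathcal E_d)\le\mathbb P(L_t>K)+\exp(K)\,\mathbb Q_t(\mathcal E_d).$$
Letting $d\to\infty$ and then $K\to\infty$ completes the induction.

Under $\mathbb Q$, the returned $x$ is independent of the $e_i$ with $i>N-T$. Since $\|x\|\le R$, Markov's inequality shows that $z$ fails to be unfinished with $\mathbb Q$-probability at most $4R^2/d$. The $\mathbb P$-probability of this event therefore tends to 0. □

*Proof of Theorem 2.2* By Lemmas 2.6 and 2.7, $\ell T$ products are insufficient for (13) whenever $\mu/12\ge\kappa$ and $4\ell+14\le\Lambda$. For (b), take $d$ large and condition on $\|\tilde M-M\|\le\zeta$. For (a), the required $d$ is polynomial in $T$ and $2^\ell$. It remains to choose the parameters.

In P0, take $T=\lfloor1/(48\kappa)\rfloor$ and $\ell=\lfloor(\Lambda-14)/4\rfloor$. The index is 0 and $\ell T=\Omega(\kappa^{-1}\Lambda)$.

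In P1, we need $WT\le H_0:=(2400\kappa)^{-2}$. If $\bar\chi\ge4$, take
$$W=1,\qquad T=\lfloor H_0\rfloor,\qquad\ell=\lfloor\min\{\bar\chi-3,(\Lambda-14)/4\}\rfloor.$$
By (7), the index is at most $\ell+3\le\bar\chi$, and $\ell T=\Omega(\kappa^{-2}\min\{\bar\chi,\Lambda\})$.

If $0<\bar\chi<4$, take $\ell=1$, $W=12/\bar\chi$, and $T=\lfloor H_0/W\rfloor$. When $T\ge W$, (7) bounds the index by $8/(W\ln2)\le\bar\chi$, and $T=\Omega(\kappa^{-2}\bar\chi)$. When $T<W$, we have $H_0<2W^2$. Then $\kappa^{-2}\bar\chi=O(\kappa^{-1})$, and P0 alone suffices.

Choosing the harder of the two problems proves the theorem. □

If A2 holds with $\kappa=2\gamma$, only exact solutions satisfy $\sigma(x)\le\gamma\varphi(x)$. So, in the parameter range of Theorem 2.2, Corollary 2.1 is also optimal whenever $\bar\chi\ge1$.

### 2.2 Examples

We assume A1 and A2 throughout.

- For a sphere, $\tau$ and $\Delta$ both equal the radius. Hence $\chi=1$, and $O(\kappa^{-1}\Lambda+\kappa^{-2})$ evaluations suffice from any initial point on it.

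- A product of $p$ unit spheres, as with unit-modulus constraints, has $\tau=1$ and $\Delta=\sqrt p$. Its nonconvexity costs $O(\kappa^{-2}\log(1+p))$ evaluations.

- Let $C$ consist of the symmetric idempotent matrices of rank $p$, with the Frobenius norm. The nearest point to a symmetric matrix is unique unless its $p$-th and $(p+1)$-th largest eigenvalues have a common value $\lambda$. In that case the squared distance is at least $(1-\lambda)^2+\lambda^2\ge1/2$. By the nearest-point characterization of reach [9], $\tau\ge1/\sqrt2$. Since $C\subset\mathbb B(0,\sqrt p)$, we have $\Delta\le\sqrt p$. The cost is again $O(\kappa^{-2}\log(1+p))$, whatever the size of the matrices.

- Problem (13), built from P1 with $W=1$ and $\ell$ of order $\Lambda$, has linear hard constraints and a single nonconvex constraint, a sphere. It requires $\Omega(\kappa^{-2}\Lambda)$ evaluations. The dependence on $\kappa$ and $\varepsilon$ obtained in [4] is thus optimal already on this class, among methods that access the hard constraints through products.

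## 3 Final remarks

Explicit knowledge of a nonconvex constraint does not make it free in terms of evaluations. The proofs show where the cost arises. While the residual is well above $\Delta$, the set can be replaced by its convex hull. Once the residual is well below $\tau$, local convex hulls are accurate enough for acceleration. Between these two scales, each halving of the residual may take order $\kappa^{-2}$ evaluations.

Theorem 2.2 is a worst-case statement over all sets with a given bound on the index, and a particular set may be easier. It does not apply to methods that obtain the whole Jacobian in one evaluation. Its randomized part gives no explicit bound on the dimension. We do not know whether polynomial dimension suffices there, or whether the bound of Theorem 2.1 can be attained using only the approximate subproblem solutions of [4].
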